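# The Inverse Two-Columns Updating Method in odd dimension: vanishing pivots and exact order for generic systems and most nearby starts

Claude

*Autonomous unpublished manuscript*

**Resumo**

Estudamos o método ITCUM, sem recomeços, em dimensão ímpar $n=2m+1\ge3$. Supomos que o sistema é de classe $C^\infty$, com Jacobiana não singular na solução e derivada segunda satisfazendo uma condição genérica explícita. Para um aberto de dados iniciais com densidade um no par (solução, inversa da Jacobiana), e para qualquer escolha das colunas, provamos que o pivô normalizado tende a zero como uma potência do erro. Mesmo assim, o método converge superlinearmente, e determinamos sua ordem exata.

**Abstract**

The Inverse Two-Columns Updating Method (ITCUM) divides at every iteration by a $2\times2$ determinant. We ask whether this pivot, once normalized, stays away from zero. Consider a $C^\infty$ system of odd dimension $n=2m+1\ge3$, with a nonsingular Jacobian at the solution and a second derivative satisfying an explicit generic condition. We prove that the answer is negative, for every choice of columns, on an open set of starting data of density one at the pair (solution, inverse Jacobian). The normalized pivot tends to zero like an explicit power of the error. Nevertheless, from these data the method is well defined without restarts, and it converges with exact Q-order equal to the positive root of
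$$t^{6m+5}=t^{3m+3}+t^{3m+2}+t^{3m+1}+2t^2+t+1.$$
The same holds for Broyden's second method with two secant equations.

**Key words:** Quasi-Newton methods, column updating, multiple secant equations, order of convergence.

## 1 Introduction

Let $F:\Omega\subset\mathbb R^n\to\mathbb R^n$ be smooth. Quasi-Newton methods look for a solution $x^*$ of $F(x)=0$ by the iteration
$$x^{k+1}=x^k-H_kF(x^k),\tag{1}$$
where $H_k$ replaces the inverse Jacobian. Write $s^k=x^{k+1}-x^k$ and $y^k=F(x^{k+1})-F(x^k)$. The Inverse Column-Updating Method (ICUM) of Martínez and Zambaldi [9] obtains the secant equation $H_{k+1}y^k=s^k$ by changing one column of $H_k$.

Lopes, Ferreira-Mendonça and Pérez [7] proposed ITCUM, which changes two columns $i_1,i_2$ and also imposes $H_{k+1}y^{k-1}=s^{k-1}$. Its pivot and the reciprocal of the normalized pivot are
$$\sigma^k=y^k_{i_1}y^{k-1}_{i_2}-y^k_{i_2}y^{k-1}_{i_1},\qquad R_k=\frac{2\|y^k\|_\infty\|y^{k-1}\|_\infty}{|\sigma^k|}.\tag{2}$$
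The analysis in [7] concerns linear convergence with periodic restarts, and it treats this ratio as a constant.

Bounds of this kind are customary when several secant equations are imposed. The classical order of the sequential secant method is proved for uniformly independent steps [11]. Gay and Schnabel [5] and Burdakov and Kamandi [2] enforce independence by discarding secant equations. Griewank, Schlenkrich and Walther [6] avoid the assumption, but their update uses derivatives.

For one secant equation, Gay [4] proved that Broyden's method has R-order at least $2^{1/(2n)}$. Lopes and Martínez [8] proved R-superlinear convergence of ICUM when convergence is assumed, and local convergence without restarts for $n=2$. We know of no published exact order for a method that keeps the last two secant equations in dimension $n>2$.

In this work we ask what $R_k$ does when ITCUM is left to run, and whether convergence needs it to be bounded. We answer both questions for odd $n$, generic smooth $F$ and most starting data near $(x^*,F'(x^*)^{-1})$. The ratio $R_k$ grows doubly exponentially, whatever columns are chosen. The method nevertheless converges, with an exact Q-order larger than $2^{1/n}$. Thus, in this setting, a theorem that assumes uniform independence applies only to a set of starts of density zero.

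The linear theory suggests why odd dimensions are special. O'Leary [10] explained the finite termination of Broyden's method by nested subspaces containing the residuals. In the IDR(2) method of Sonneveld and van Gijzen [12], such subspaces lose two dimensions every three steps. For odd $n$ the last nonzero one is a line, which cannot contain two independent differences. Our coordinates follow these subspaces and come from Brunovský's normal form [1]. The main work is to show that the nonlinear terms sustain this alignment forever, and that most starts lead to it.

**Section 2** describes the method. The theorem is stated and proved in **Section 3**. **Section 4** gives consequences for the implementation, and **Section 5** contains the conclusions.

## 2 Description of the method

Given $x^0$ and $H_0$, we put $H_1=H_0$, because two differences are needed before the first update. For $k\ge1$ let $S_k=[s^k\ \ s^{k-1}]$, $Y_k=[y^k\ \ y^{k-1}]$ and
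$$H_{k+1}=H_k+(S_k-H_kY_k)(W_k^TY_k)^{-1}W_k^T.\tag{3}$$
At each iteration we allow any of the finitely many choices
$$W_k=[\mathbf e_{i_1}\ \ \mathbf e_{i_2}]\quad(i_1\ne i_2),\qquad\text{or}\qquad W_k=Y_k.\tag{4}$$
The first gives ITCUM, with $\det W_k^TY_k=\sigma^k$. The second gives the two-secant form of Broyden's second method [3].

For $k\ge2$ we already have $H_ky^{k-1}=s^{k-1}$, so the correction has rank at most one:
$$H_{k+1}=H_k-H_kF(x^{k+1})\,(v^k)^T,\tag{5}$$
where $(v^k)^T$ is the first row of $(W_k^TY_k)^{-1}W_k^T$.

Assume that $J=F'(x^*)$ is nonsingular, and shrink the open set $\Omega$ so that $F$ is a diffeomorphism on it. Define $Q$ by $J(F^{-1}(r)-x^*)=r+Q(r)$. Then
$$Q(r)=q(r,r)+O(\|r\|^3),\qquad q(a,b)=-\tfrac12F''(x^*)[J^{-1}a,J^{-1}b].$$
Put $r^k=F(x^k)$ and $E_k=I-JH_k$. The step (1) becomes
$$J(x^{k+1}-x^*)=E_kr^k+Q(r^k),\tag{6}$$
and for $k\ge2$ the secant equations become
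$$E_ky^j=-\big(Q(r^{j+1})-Q(r^j)\big),\qquad j=k-2,\ k-1.\tag{7}$$

## 3 The convergence

Throughout, $n=2m+1\ge3$, $F\in C^\infty(\Omega)$, $F(x^*)=0$ and $J$ is nonsingular. We use the following condition.

**Condition (A).** If $n\ge5$, there are $a,b\in\mathbb R^n$ such that $a,\ b,\ q(a,a),\ q(a,b)$ are linearly independent. If $n=3$, there is $a$ such that $a,\ q(a,a),\ q(a,q(a,a))$ are linearly independent.

The condition holds when $q(\mathbf e_1,\mathbf e_1)=\mathbf e_{n-1}$ and $q(\mathbf e_1,\mathbf e_2)=\mathbf e_n$. Hence it excludes only a proper algebraic set of second derivatives.

Let $\tau=\tau_n>1$ be the unique positive root of
$$p(t)=t^{6m+5}-t^{3m+3}-t^{3m+2}-t^{3m+1}-2t^2-t-1,$$
and put
$$\theta_n=\frac{\tau-1}{1+\tau^{-3m-1}}.$$
A set has *density one* at a point if the fraction it occupies of a ball centered there tends to one as the radius tends to zero.

**Theorem 3.1** *Under the assumptions above and Condition (A), there is an open set $\mathcal G\subset\mathbb R^n\times\mathbb R^{n\times n}$ of density one at $(x^*,J^{-1})$ with the following property. For every $(x^0,H_0)\in\mathcal G$ and every sequence of choices (4), the method is well defined, $x^k\ne x^*$ for all $k$, and:*

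*(a) $x^k\to x^*$ and*
$$\lim_{k\to\infty}\frac{\log\|x^{k+1}-x^*\|}{\log\|x^k-x^*\|}=\tau_n.$$

*(b) For every pair $i_1\ne i_2$ in (2),*
$$R_k=\|x^k-x^*\|^{-\theta_n+o(1)},\qquad \sin\angle(y^k,y^{k-1})=\|x^k-x^*\|^{\theta_n+o(1)}.$$

*(c) $H_k$ converges to a matrix $H_\infty$, and $I-JH_\infty$ is nilpotent with two Jordan blocks, of sizes $m+1$ and $m$.*

We first construct coordinates in which the logarithms of the residual components obey a linear recurrence, up to bounded errors, as long as the components are widely separated in size. We then find one open cone of starting data with this separation. Finally, an algebraic argument carries the conclusion from that cone to almost every ray through $(x^*,J^{-1})$.

### 3.1 Frames

For a nonsingular matrix $L$, denote its rows by $\ell_1,\dots,\ell_n$ and the first two columns of $L^{-1}$ by $a,b$. Put $\ell_{n+1}=\ell_{n+2}=0$. We call $L$ a *frame* if $\ell_nq(a,a)=0$. A frame is *regular* if
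$$\ell_{n-1}q(a,a),\qquad \ell_nq(a,b),\qquad\text{and all }2\times2\text{ minors of }[a\ \ b]\tag{8}$$
are nonzero.

Regular frames exist. For $n\ge5$, perturb the vectors in (A) so that the minors are nonzero. Then take $L^{-1}$ with first columns $a,b$ and last columns $q(a,a),q(a,b)$.

For $n=3$, take $b=q(a,a)$ and $L^{-1}=[a\ \ b\ \ q(a,b)]$. It suffices to check that no minor vanishes identically in $a$. Suppose that $a_iq_j(a,a)-a_jq_i(a,a)\equiv0$ with $i\neq j$. Differentiation in the direction $b$ gives $a_iq_j(a,b)-a_jq_i(a,b)=0$. Rows $i$ and $j$ of $[a\ \ b\ \ q(a,b)]$ are then dependent whenever $(a_i,a_j)\ne0$, which contradicts (A).

Fix a regular frame $L_*$. Let $\mathcal N$ be a closed ball of radius $2\rho$ about it on which $\det L$ and the quantities (8) do not vanish. In Lemmas 3.1–3.3, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $F$ and $\mathcal N$.

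Let $N$ be the shift $(N\xi)_i=\xi_{i+2}$, with $\xi_{n+1}=\xi_{n+2}=0$, and fix a scale $\eta\in(0,1]$. A frame $L$ is *adapted* to a matrix $E$ if $LEL^{-1}-\eta N$ vanishes outside its first two columns.

Given a frame $L$ and any matrix $E$, we define the *correction* $L^+$ of $L$ for $E$. Let $\Delta$ be $\eta^{-1}LEL^{-1}-N$ with its first two columns replaced by zero. Solve for $X\in\mathbb R^{n\times n}$ the $n^2$ linear equations
$$\begin{aligned}&X_{il}=X_{i+2,l+2}-(X\Delta)_{i,l+2}\qquad(1\le i\le n,\ 1\le l\le n-2),\\&X_{il}=0\quad(i\le2<l),\qquad X_{nn}=X_{n-1,n-1}=1,\qquad X_{n,n-1}=X_{12}=0,\end{aligned}\tag{9}$$
where rows $n+1$ and $n+2$ of $X$ are read as zero. Put $L'=XL$, with rows $\ell_i'$ and $a'=(L')^{-1}\mathbf e_1$, and let
$$\kappa=\frac{\ell'_nq(a',a')}{\ell'_{n-1}q(a',a')}.$$
Obtain $L^+$ from $L'$ by replacing $\ell'_i$ with $\ell'_i-\kappa\ell'_{i-1}$ for $i=3,5,\dots,n$.

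All these operations are rational. Whenever they are defined, $L^+$ is a frame adapted to $E$. Indeed, (9) says that $X$ preserves $\operatorname{span}(\mathbf e_3,\dots,\mathbf e_n)$ and that $X(N+\Delta)=NX$ there. Thus $\ell'_iE=\eta\ell'_{i+2}$ on $\{\ell'_1=\ell'_2=0\}$. The last operation preserves these relations and $a'$, and it gives $\ell_n^+q(a',a')=0$.

**Lemma 3.1** *Let $L\in\mathcal N$ be a frame and let $1=t_1\ge\dots\ge t_n>0$. Suppose that row $i$ of $\Delta$ has norm at most $\zeta t_i$, with $\zeta$ sufficiently small. Then $L^+$ is defined and $L^+=L+O(\zeta)$. If, in addition, $\xi=Lr$ satisfies*
$$|\xi_1|\ge\dots\ge|\xi_n|,\qquad t_i|\xi_1|\le|\xi_i|\ \ (\text{all }i),\qquad t_2|\xi_{i-1}|\le|\xi_i|\ \ (i=3,5,\dots,n),$$
*then $(L^+r)_i=\xi_i(1+O(\zeta))$ for every $i$.*

**Proof:** For $\Delta=0$, a solution of (9) is constant along each chain $(i,l),(i+2,l+2),\dots$.

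- The chains with $l-i\ge2$, and the chain through $(2,3)$, begin with a prescribed zero.
- The chains with $l-i\le-2$ end at an entry with $i\ge n-1$ and $l\le n-2$, so they vanish. Since $n$ is odd, the same holds for the chain through $(2,1)$.
- The remaining chains pass through $(1,1)$, $(2,2)$, $(3,2)$ and $(1,2)$. The last four equations fix them.

So $X=I$ is the unique solution. For small $\zeta$ the system is therefore nonsingular, and $X=I+O(\zeta)$.

For $i\ge2$ let $M_i=\max_{l<i}|X_{il}|$, with $M_{n+1}=M_{n+2}=0$. Split the sum $(X\Delta)_{i,l+2}$ into indices below $i$ and indices at least $i$. Then (9) gives
$$M_i\le M_{i+2}+O(\zeta)M_i+O(\zeta t_i).$$
Downward induction yields $M_i=O(\zeta t_i)$. For $\xi$ as in the statement, it follows that $(X\xi)_i=\xi_i(1+O(\zeta))$.

It also follows that $a'=a/X_{11}+O(\zeta t_2)$ and $\ell_n'=\ell_n+O(\zeta t_n)$. Since $\ell_nq(a,a)=0$, we obtain $\kappa=O(\zeta t_2)$. Hence $L^+=L+O(\zeta)$. By the last hypothesis on $\xi$, the row operations change each coordinate by a relative amount $O(\zeta)$. ∎

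### 3.2 One iteration

Let $k\ge2$, let $L$ be adapted to $E_k$, and put $h=\log(1/\eta)$. For $j=k-2,k-1,k$ define
$$w_i(j)=|\ell_ir^j|\quad(i\le n),\qquad w_{n+1}(j)=\frac{w_1(j)^2}{\eta},\qquad w_{n+2}(j)=\frac{w_1(j)w_2(j)}{\eta}.$$
When these are positive, let $g_i(j)=\log\big(w_i(j)/w_{i+1}(j)\big)$. Then
$$g_{n+1}=g_1,\qquad \log(1/w_1)=h+g_1+\dots+g_n.\tag{10}$$

Arrange the $3n$ numbers $g_i(j)$, $i\le n$, in a vector $G_k$. The index $i$ runs in the order
$$2,4,\dots,n-1,\ 1,3,\dots,n,$$
and for each $i$ the index $j$ runs through $k-2,k-1,k$. By (10), $G_k$ and $h$ determine all the $w_i(j)$, and $G_k$ can take any value in $\mathbb R^{3n}$.

The *margin* $\mu(G)$ of a vector is the minimum of its first entry and its successive increments. It satisfies
$$\mu(G+G')\ge\mu(G)+\mu(G'),\qquad |\mu(G)-\mu(G')|\le2\|G-G'\|.$$

We shall compare $G_k$ with the windows $\hat G_k=(c_{k-2-3m},\dots,c_{k+3m})$ of a solution of
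$$\sum_{l=-m}^{m}\big(c_{k+1+3l}-c_{k+3l}\big)=h+c_{k-1}+c_{k-2-3m}.\tag{11}$$
In this comparison $g_1(j)$ corresponds to $c_j$, $g_2(j)$ to $c_{j-3m}$, and $\sum_{i\le n}g_i(j)$ to $\sum_{l=-m}^mc_{j+3l}$. Write (11) as $\hat G_{k+1}=A\hat G_k+h\mathbf e_{3n}$, with $A$ a companion matrix.

**Lemma 3.2** *Let $k\ge2$ and $x^{k-2},x^{k-1},x^k\in\Omega$. Let $L\in\mathcal N$ be a frame adapted to $E_k$, and suppose that $\mu=\mu(G_k)$ is sufficiently large. Then $x^{k+1}\in\Omega$. For every choice (4), both $H_{k+1}$ and the correction $L^+$ for $E_{k+1}$ are defined. With $G_{k+1}$ computed in $L^+$,*
$$L^+=L+O(e^{-\mu}),\qquad G_{k+1}=AG_k+h\mathbf e_{3n}+O(1).\tag{12}$$
*Moreover, $LE_kL^{-1}=\eta N+O(e^{-\mu})$, and for $j=k-1,k$ and all $i_1\neq i_2$,*
$$\|x^j-x^*\|\asymp\|y^j\|\asymp w_1(j),\qquad|\sigma^k|\asymp\|y^k\wedge y^{k-1}\|\asymp w_1(k)w_2(k-1).\tag{13}$$

**Proof:** The margin and (10) give the following facts. Every ratio $w_l(j)/w_i(j)$ with $l>i$ is at most $e^{-\mu}$, and so is $w_1(j)$. Each such ratio, and each $w_i(j)$, is multiplied by at most $e^{-\mu}$ when $j$ increases by one.

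*Step 1: the new residual.* Put $\psi_i(r)=\eta\ell_{i+2}r+\ell_iQ(r)$. We claim that
$$|\psi_i(r^j)|\asymp\eta\,w_{i+2}(j),\qquad i=1,\dots,n.\tag{14}$$
For $i\le n-2$ this follows from $\|Q(r^j)\|\lesssim w_1^2=\eta w_{n+1}\le e^{-\mu}\eta w_{i+2}$. For the other two indices, let $\xi=Lr^j$. Since $w_1^3\le w_1w_3$,
$$Q(r^j)=\xi_1^2q(a,a)+2\xi_1\xi_2q(a,b)+O(w_2^2+w_1w_3).$$
Now (8) and $\ell_nq(a,a)=0$ give $|\psi_{n-1}(r^j)|\asymp w_1^2$ and $|\psi_n(r^j)|\asymp w_1w_2$. This proves (14).

Consider the three points $(\ell_1r^j,\ell_2r^j)\in\mathbb R^2$. For $j>j'$, the determinant of the points with indices $j,j'$ has modulus $w_1(j)w_2(j')(1+O(e^{-\mu}))$. The pair $(k-1,k-2)$ dominates the other two. Hence the origin has barycentric coordinates $\lambda_j$ with respect to these points, and
$$|\lambda_k|\asymp1,\qquad|\lambda_{k-1}|\asymp\frac{w_1(k)}{w_1(k-1)},\qquad|\lambda_{k-2}|\asymp\lambda:=\frac{w_1(k)w_2(k-1)}{w_1(k-1)w_2(k-2)}\le1.$$

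By (7), $E_kr^j+Q(r^j)$ is the same for the three values of $j$. The first two coordinates of $\sum\lambda_jr^j$ vanish, and $L$ is adapted. So (6) gives
$$\ell_iJ(x^{k+1}-x^*)=\sum_{j=k-2}^k\lambda_j\psi_i(r^j).$$
We have $|\lambda_{k-2}|w_2(k-2)\asymp|\lambda_{k-1}|w_2(k-1)\gtrsim|\lambda_k|w_2(k)$, while $w_{i+2}/w_2$ is multiplied by at most $e^{-\mu}$ at each step. By (14), the term $j=k-2$ dominates, and the sum has size $\asymp\eta\lambda w_{i+2}(k-2)$. In particular $x^{k+1}\in\Omega$.

Passing from $J(x^{k+1}-x^*)$ to $r^{k+1}$ adds $O\big((\eta\lambda w_3(k-2))^2\big)$. Relative to the smallest coordinate $\eta\lambda w_{n+2}(k-2)$, this is $O\big(\eta^2\lambda w_3^2/(w_1w_2)\big)=O(e^{-\mu})$. Therefore, still in the frame $L$,
$$w_i(k+1)\asymp\eta\lambda\,w_{i+2}(k-2),\qquad i=1,\dots,n.\tag{15}$$
Equivalently,
$$\begin{aligned}g_i(k+1)&=g_{i+2}(k-2)+O(1)\qquad(i\le n-1),\\ \log\frac{w_1(k)}{w_1(k+1)}&=h+g_1(k-1)+g_2(k-2)+O(1).\end{aligned}\tag{16}$$

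The number $g_{i+2}(k-2)$ is the entry that follows $g_i(k)$ in $G_k$. With (10), this proves the recurrence in (12) if $G_{k+1}$ is computed in $L$. It also shows that $w_1,\dots,w_n$, and their ratios $w_l/w_i$ with $l>i$, are multiplied by $O(e^{-\mu})$ from $k$ to $k+1$.

*Step 2: the pivot.* We now have $\ell_iy^j=-\ell_ir^j(1+O(e^{-\mu}))$ for $j=k-2,k-1,k$. Expanding in the columns of $L^{-1}$,
$$y^k\wedge y^{k-1}=\pm w_1(k)w_2(k-1)\big(a\wedge b+O(e^{-\mu})\big).\tag{17}$$
All minors of $[a\ \ b]$ are bounded away from zero, so (13) follows. Thus (3) is defined. The norm of $v^k$ is at most $\|y^{k-1}\|/|\sigma^k|$ for a pair of columns, and equals $\|y^{k-1}\|/\|y^k\wedge y^{k-1}\|$ for $W_k=Y_k$. In both cases
$$\|v^k\|\lesssim\frac{w_1(k-1)}{w_1(k)w_2(k-1)}=\frac1{\lambda\,w_2(k-2)}.\tag{18}$$

*Step 3: the new frame.* Put $t_i=w_i(k+1)/w_1(k+1)$. By (15),
$$\frac{w_{i+2}(k-2)}{w_2(k-2)}\asymp t_i\,\frac{w_3(k-2)}{w_2(k-2)}\le e^{-\mu}t_i.\tag{19}$$
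Since $L$ is adapted, $\ell_iE_k=\eta\ell_{i+2}+\alpha_i\ell_1+\beta_i\ell_2$ for some scalars $\alpha_i,\beta_i$. By (7) and (14),
$$\alpha_i\ell_1y^j+\beta_i\ell_2y^j=\psi_i(r^j)-\psi_i(r^{j+1})=O(\eta w_{i+2}(j)),\qquad j=k-2,\ k-1.$$
Cramer's rule and (19) give
$$|\alpha_i|+|\beta_i|\lesssim\eta\,\frac{w_1(k-1)w_{i+2}(k-2)+w_1(k-2)w_{i+2}(k-1)}{w_1(k-1)w_2(k-2)}\lesssim e^{-\mu}t_i.$$
This proves the assertion on $LE_kL^{-1}$. It also gives $|\ell_i(I-E_k)r^{k+1}|\lesssim w_i(k+1)$.

By (5), $E_{k+1}-E_k=(I-E_k)r^{k+1}(v^k)^T$. By (15), (18) and (19), row $i$ of the matrix $\Delta$ for $E_{k+1}$ has norm
$$\lesssim\eta^{-1}w_i(k+1)\|v^k\|\lesssim e^{-\mu}t_i.$$
So Lemma 3.1 applies with $\zeta=O(e^{-\mu})$.

Its hypotheses on $\xi$ hold for $r^{k-1},r^k,r^{k+1}$. The first two follow from the size and decrease of the ratios. The third requires $g_1(k+1)\ge g_i(j)$ for even $i<n$ and $k-1\le j\le k+1$. By (16) and the ordering of $G_k$,
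$$g_i(j)\le g_1(k-2)+O(1),\qquad g_1(k+1)\ge g_1(k-2)+3\mu-O(1),$$
so it holds as well. Replacing $L$ by $L^+$ therefore changes $G_{k+1}$ by $O(e^{-\mu})$, and (12) follows. ∎

### 3.3 All iterations

The characteristic polynomial of $A$ is
$$\chi(t)=t^2(t-1)(1+t^3+\dots+t^{6m})-t^{3m+1}-1,$$
and $(t^2+t+1)\chi(t)=p(t)$. The companion matrix of $p$ is nonnegative and primitive, since the coefficients of $1$ and $t$ are both nonzero. By the Perron–Frobenius theorem, $\tau$ is a simple root of $p$ and all other roots have smaller modulus. Hence $\tau^{-j}A^j$ converges to a projection onto the line spanned by $(1,\tau,\dots,\tau^{3n-1})$.

**Lemma 3.3** *There is $\Gamma>0$ with the following property. Suppose that the method is defined up to an index $k_0\ge2$, and that $L_{k_0}$ is a frame adapted to $E_{k_0}$ with $\|L_{k_0}-L_*\|<\rho$. Suppose that $D\ge1$ and a solution $\hat G$ of (11) satisfy*
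$$\|G_{k_0}-\hat G_{k_0}\|<D,\qquad\mu(\hat G_k)\ge\Gamma D\tau^{k-k_0}\quad(k\ge k_0).$$
*Then, for all later choices (4), the method and the successive corrections $L_{k+1}=L_k^+$ are defined, and*
$$L_k\in\mathcal N,\qquad\|G_k-\hat G_k\|\le\tfrac14\Gamma D\tau^{k-k_0}\qquad(k\ge k_0).\tag{20}$$
*Moreover, (13) holds for $k\ge k_0$, and so do conclusions (a)–(c).*

**Proof:** As long as (12) has held at the previous steps, the bound $\|A^j\|\lesssim\tau^j$ gives $\|G_k-\hat G_k\|\le C_1D\tau^{k-k_0}$, with $C_1$ independent of $\Gamma$. Take $\Gamma\ge4C_1$. Then
$$\mu(G_k)\ge\tfrac12\Gamma\tau^{k-k_0}.\tag{21}$$
The total displacement of the frames is $O\big(\sum_{j\ge0}\exp(-\Gamma\tau^j/2)\big)$. For large $\Gamma$ it is less than $\rho$, and Lemma 3.2 applies again. This proves (20) by induction.

The frames converge, and $L_kE_kL_k^{-1}\to\eta N$. This gives (c).

The forcing term in (12) is bounded along the run. So $\tau^{-k}G_k$ converges to a multiple of $(\tau^{-2-3m},\dots,\tau^{3m})$, and the factor $c$ is positive by (21). By (10) and (13),
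$$\log\frac1{\|x^k-x^*\|}\sim c\,\tau^k\sum_{l=-m}^m\tau^{3l},$$
which gives (a).

Again by (13), both $\log R_k$ and $-\log\sin\angle(y^k,y^{k-1})$ equal $g_1(k-1)+O(1)\sim c\,\tau^{k-1}$. The equation $\chi(\tau)=0$ reads $(\tau-1)\sum_l\tau^{3l}=\tau^{-1}(1+\tau^{-3m-1})$. Hence $\tau^{-1}/\sum_l\tau^{3l}=\theta_n$, which gives (b). ∎

### 3.4 Proof of Theorem 3.1

Write the starting data as
$$x^0=x^*+\varepsilon J^{-1}u^0,\qquad H_0=J^{-1}(I-\varepsilon B),\qquad z=(u^0,B),\tag{22}$$
and take $\eta=\varepsilon$. By (6),
$$r^j=\varepsilon^{j+1}\big(u^j+O(\varepsilon)\big)\quad(j=0,1,2),\qquad u^1=Bu^0+q(u^0,u^0),\quad u^2=Bu^1.\tag{23}$$

*Step 1: two solutions of the recurrence.* Let $P_k$ be the windows of $c_j=\tau^j$, which solves (11) with $h=0$. Then $\mu(P_k)=\mu(P_2)\tau^{k-2}>0$.

Let $V_k$, $k\ge2$, be the windows of the solution with $h=1$ and $V_2=(0,\dots,0,1,2)$. Their entries are integers, and $hV_2$ is the vector $G_2$ belonging to $w_i(j)=\varepsilon^{j+1}$, $i\le n$. We claim that there are $k_1\ge2$ and $c_*>0$ such that
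$$\mu(V_k)\ge0\quad(k\ge2),\qquad\mu(V_k)\ge c_*\tau^{k-k_1}\quad(k\ge k_1).\tag{24}$$

Extend this solution by $c_j=0$ for $j<-3m$. Then (11) holds for all integers $k$, with $h$ replaced by $\mathbf 1_{k\ge0}$. Subtract the equation for $k-3$ from the one for $k$. With $d_j=c_{j+1}-c_j$, we get
$$d_{k+3m}=\mathbf 1_{0\le k\le2}+d_{k-2}+d_{k-3}+d_{k-4}+2d_{k-3m-3}+d_{k-3m-4}+d_{k-3m-5}.$$
Thus all $d_j\ge0$, and $d_{3m}=1$. For $k\ge3$ this is the primitive recurrence with polynomial $p$, so $d_j/\tau^j$ has a positive limit. This proves (24).

There are finitely many sequences of choices (4) before the index $k_1$. Fix one of them.

*Step 2: one cone of good data.* Take a regular frame $L_*$ and a large constant $K$. Choose vectors $u_*^0,u_*^1,u_*^2$ whose vector $G_2$, computed in $L_*$ with $\eta=1$, equals $KP_2$. As in (17), $u_*^1\wedge u_*^0$ is a nonzero multiple of a bivector close to $a\wedge b$.

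The plane $U=\operatorname{span}(u_*^0,u_*^1)$ is therefore complementary to $\{\ell_1=\ell_2=0\}$. It is also complementary to the space $\mathcal K$, defined as $\ker W_1^T$ if $W_1$ is a pair of coordinate vectors and as $U^\perp$ otherwise. Define matrices $B'$ and $B_*$ by
$$\begin{aligned}B'&=L_*^{-1}NL_*\ \text{ on }\{\ell_1=\ell_2=0\},&B'u_*^0&=-q(u_*^0,u_*^0),&B'u_*^1&=0,\\B_*&=B'\ \text{ on }\mathcal K,&B_*u_*^0&=u_*^1-q(u_*^0,u_*^0),&B_*u_*^1&=u_*^2.\end{aligned}$$

For $z_*=(u_*^0,B_*)$, the vectors in (23) are the $u_*^j$. The matrix $E_2$ is determined by (7) and by $E_2=\varepsilon B$ on $\ker W_1^T$. Since $y^0/\varepsilon\to-u_*^0$ and $y^1/\varepsilon^2\to-u_*^1$, we obtain
$$E_2/\varepsilon\to B'\qquad\text{as }(\varepsilon,z)\to(0,z_*).$$

Let $L_2$ be the correction of $L_*$ for $E_2$. Lemma 3.1, with all $t_i=1$, gives $L_2\to L_*$. By (23), $G_2-(hV_2+KP_2)\to0$.

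The sequence $\hat G_k=hV_k+KP_k$ solves (11), and by (24) its margin is at least $K\mu(P_2)\tau^{k-2}$. Choose $K$ so that $K\mu(P_2)\ge\Gamma$. Then Lemma 3.3 applies, with $k_0=2$ and $D=1$, for all $z$ in an open neighborhood $\mathcal O$ of $z_*$ and all small $\varepsilon$.

Consequently, for $z\in\mathcal O$ and $2\le k\le k_1$, the following hold as $\varepsilon\to0$.

1. $x^k-x^*=O(\varepsilon)$ and $L_k=O(1)$.
2. $\det L_k$ and the quantities (8) for $L_k$ have modulus $\asymp1$.
3. Each $w_i(j)$ entering $G_k$ is comparable to the integer power of $\varepsilon$ prescribed by $hV_k$. Equivalently, $G_k=hV_k+O(1)$.
4. Every divisor used in the updates and corrections has modulus comparable to an integer power of $\varepsilon$.

For the last item, $\det W_k^TY_k$ is controlled by (13), or by (23) when $k=1$. Apart from $\eta$, the divisors in the corrections have modulus $\asymp1$, by the proof of Lemma 3.1.

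*Step 3: almost every ray.* Call a function $f(\varepsilon,z)$ *expandable* if, for almost every $z$, it is defined for small $\varepsilon>0$ and has an asymptotic expansion
$$f(\varepsilon,z)\sim\sum_{\nu\ge\nu_0}f_\nu(z)\,\varepsilon^\nu,$$
where $\nu_0\in\mathbb Z$ and the $f_\nu$ are rational functions of $z$. Sums and products of expandable functions are expandable. So is a quotient, if the series of the divisor is not zero. By Taylor's theorem, so is $F(x^*+f)$ when $f$ is an expandable vector whose series has only positive powers.

A rational function that vanishes almost everywhere on $\mathcal O$ vanishes identically. A nonzero one vanishes only on a null set. Hence, if an expandable function satisfies $f=O(\varepsilon^\nu)$, or $|f|\asymp\varepsilon^\nu$, for each $z\in\mathcal O$, then it satisfies the same estimate for almost every $z$, with constants depending on $z$.

Apply this successively to the finitely many operations that produce $x^k$, $H_k$ and $L_k$ for $k\le k_1$. Item 1 and (23) justify the evaluations of $F$, and item 4 justifies the divisions. All these quantities are therefore expandable, and items 1–4 hold for almost every $z$. The frames are adapted for these $z$ too, since adaptedness of a correction does not require $\Delta$ to be small.

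*Step 4: conclusion.* Fix such a $z$. By items 1 and 2 and the expansions, $L_{k_1}$ tends to a regular frame $L_z$ as $\varepsilon\to0$. By item 3, $\|G_{k_1}-hV_{k_1}\|<D$ for some $D=D(z)\ge1$ and all small $\varepsilon$.

Use Lemma 3.3 with $L_z$ in place of $L_*$, with $k_0=k_1$ and with $\hat G_k=hV_k$. Its constants depend on $z$ but not on $\varepsilon$. By (24),
$$\mu(\hat G_k)\ge c_*\log(1/\varepsilon)\,\tau^{k-k_1},$$
so its hypotheses hold for all small $\varepsilon$. We obtain (a)–(c) for all subsequent choices (4). No iterate equals $x^*$, because the residuals $r^k$ with $k\ge k_1$ are nonzero. For fixed $\varepsilon$, the hypotheses of the lemma persist under small changes of $z$, by continuity.

Let $\mathcal G$ be the interior of the set of data for which the conclusions hold for every sequence (4). Take the intersection over the finitely many initial sequences of choices. We have shown that, for almost every $z$, the point (22) lies in $\mathcal G$ for all small $\varepsilon$. Dominated convergence, applied to the indicator function of $\mathcal G$ in the variable $z$, shows that $\mathcal G$ has density one at $(x^*,J^{-1})$. ∎

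## 4 Computer implementation and numerical values

**Table 1** lists the constants of Theorem 3.1 beside Gay's lower bound for Broyden's method. The entries come from the formulas; we report no experiments.

| $n$ | $\tau_n$ | $\theta_n$ | $2^{1/(2n)}$ |
|---|---|---|---|
| 3 | 1.291 | 0.214 | 1.122 |
| 5 | 1.178 | 0.135 | 1.072 |
| 7 | 1.128 | 0.099 | 1.051 |

Table 1: *Order of convergence and pivot exponent.*

The equation $p(t)=0$ can be written as
$$t^{3n}-1=(1+t^{-1}+t^{-2})\big(t^{(3n-1)/2}+1\big).$$
At $t=2^{1/n}$ the left side is $7$ and the right side exceeds $8$, so $\tau_n>2^{1/n}$. Per evaluation of $F$, this is larger than the order $2^{1/(n+1)}$ of a quadratically convergent finite-difference Newton method.

The theorem has three consequences for runs that start in $\mathcal G$, in exact arithmetic.

- **Pivoting cannot keep $R_k$ bounded.** The vectors $y^k$ and $y^{k-1}$ themselves become parallel. Any test with a fixed tolerance on $R_k$, or on this angle, fails at every sufficiently late iteration, although the run converges superlinearly.
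- **The choice of columns does not affect the order.** The theorem covers the index rule of [7], including its change of $i_2$ when $\sigma^k$ is small.
- **Memory need not force restarts.** One may use the same two columns throughout. Then $H_k-H_0$ occupies two vectors, and the order is still $\tau_n$.

Finally, Condition (A) holds for a standard class of discretized semilinear equations. Let $n\ge5$, and let $F(x)$ be an affine map plus $(\varphi_i(x_i))_{i\le n}$, with all $\varphi_i''(x_i^*)\ne0$. Put $T=\operatorname{diag}(\varphi_i''(x^*_i))^{-1}J$. For $\alpha$ with nonzero entries, put $Z=\operatorname{diag}(\alpha)^{-1}T$. Taking $a=J\alpha$ and $b=J\beta$, Condition (A) asks that $\alpha,Z\alpha,\beta,Z\beta$ be independent.

For generic $\alpha$ the first two are independent, because $T\alpha$ cannot be parallel to $(\alpha_i^2)_i$ for all $\alpha$. If no $\beta$ works, then $Z$ equals a scalar $c$ modulo $\operatorname{span}(\alpha,Z\alpha)$. Thus $T-c\operatorname{diag}(\alpha)$ has rank at most two, and $c\ne0$.

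The polynomial $\delta\mapsto\det(T-\operatorname{diag}\delta)$ and its gradient then vanish at $c\alpha$. This polynomial has degree one in each variable, so it has no repeated factor, and its singular zeros form a set of dimension at most $n-2$. A generic $\alpha$ is not a multiple of a point of that set. Hence (A) holds.

## 5 Conclusions

In odd dimension, under Condition (A), the loss of independence between the two secant directions is the typical local behavior of ITCUM. It has a definite rate, and it is compatible with superlinear convergence of a definite order.

The theorem does not cover every start in a neighborhood, and it gives no rate at which the density tends to one. It says nothing about prescribed families of measure zero, such as $H_0=F'(x^0)^{-1}$. Even dimensions and rounding errors are not treated. A natural next case is that of three or more secant equations, when their number does not divide $n$.

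## References

[1] Brunovský, P. (1970). A classification of linear controllable systems, *Kybernetika* **6**, pp 173-188.

[2] Burdakov, O.; Kamandi, A. (2017). Multipoint secant and interpolation methods with nonmonotone line search for solving systems of nonlinear equations, arXiv:1712.01142.

[3] Fang, H.; Saad, Y. (2009). Two classes of multisecant methods for nonlinear acceleration, *Numer. Linear Algebra Appl.* **16**, pp 197-221.

[4] Gay, D. M. (1979). Some convergence properties of Broyden's method, *SIAM J. Numer. Anal.* **16**, pp 623-630.

[5] Gay, D. M.; Schnabel, R. B. (1978). Solving systems of nonlinear equations by Broyden's method with projected updates, in *Nonlinear Programming 3*, Academic Press, pp 245-281.

[6] Griewank, A.; Schlenkrich, S.; Walther, A. (2006). *A quasi-Newton method with optimal r-order without independence assumption*, Matheon preprint, Berlin.

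[7] Lopes, V. L. R.; Ferreira-Mendonça, L.; Pérez, R. *An Inverse Two-Columns Updating Method for solving large-scale nonlinear systems of equations*, preprint, IMECC-UNICAMP, Campinas.

[8] Lopes, V. L. R.; Martínez, J. M. (1995). Convergence properties of the inverse column-updating method, *Optimization Methods and Software* **6**, pp 127-144.

[9] Martínez, J. M.; Zambaldi, M. C. (1992). An inverse column-updating method for solving large-scale nonlinear systems of equations, *Optimization Methods and Software* **1**, pp 129-140.

[10] O'Leary, D. P. (1995). Why Broyden's nonsymmetric method terminates on linear equations, *SIAM J. Optim.* **5**, pp 231-235.

[11] Ortega, J. M.; Rheinboldt, W. C. (1970). *Iterative solution of nonlinear equations in several variables*, Academic Press, NY.

[12] Sonneveld, P.; van Gijzen, M. B. (2008). IDR(s): a family of simple and fast algorithms for solving large nonsymmetric systems of linear equations, *SIAM J. Sci. Comput.* **31**, pp 1035-1062.
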